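# Influence Maximization with Probabilistic Guarantees: Tight Approximation Bounds at Exact Budget and Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxProbInf problem asks for $k$ seeds that maximize the influence reached with probability at least $\delta$ in the Independent Cascade model. Its known multi-criteria algorithm exceeds the budget and weakens the probability. We ask what can be achieved when neither is relaxed. Let $n$ be the number of nodes and $L=\ln\frac1{1-\delta}$. For unit-cost seeds and $1/2\le\delta<1$, we give a randomized $O(1+nL^2/k^3)$-approximation, which runs in polynomial time even when $1-\delta$ is exponentially small. Unless NP = RP, this ratio is optimal up to a constant factor whenever $k\ge n^{\Omega(1)}$ and $L$ is at most a small constant times $k$, even on undirected networks. In particular, for fixed $\delta$, a constant factor is achievable for $k=\Omega(n^{1/3})$ and is NP-hard for $n^{\Omega(1)}\le k=o(n^{1/3})$. When $\delta\ge1/2$ and $k^3/(nL^2)$ is large enough, we obtain the factor $1-1/e-\epsilon$.

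## 1 Introduction

Let $I(S)$ be the number of nodes influenced by a seed set $S$ in the Independent Cascade (IC) model. The MaxExpInf problem of Kempe, Kleinberg and Tardos [11] asks for $k$ seeds maximizing $E[I(S)]$. A large expectation may come from rare events. Khan, Pandurangan, Pham, Vullikanti and Zhang [12] therefore introduced MaxProbInf, whose objective is the quantile
$$M_\delta(I(S))=\max\{a:\Pr[I(S)\ge a]\ge\delta\}.$$

They prove that the factor $1-1/e$ cannot be beaten, and give a multi-criteria algorithm. It uses $O(k\log n)$ seeds, and its $\delta$-quantile is about a $\delta$ fraction of the best $2\delta$-quantile. This guarantee does not apply to $\delta\ge1/2$. It also changes the budget and the probability, which are the two quantities that a user specifies.

We ask how much influence must be given up if both are kept exact. Throughout, seeds have unit cost and $L=\ln\frac1{1-\delta}$. Our results are as follows.

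1. **Algorithm (Theorem 3.1).** For $1/2\le\delta<1$, we give an $O(1+nL^2/k^3)$-approximation. It is based on reverse sampling, whose use for this objective was left open in [12]. It never estimates the probability of a rare event, so its running time does not grow with $1/(1-\delta)$.

2. **Hardness (Theorem 2.1).** For an absolute constant $c>0$, the ratio $c\,n\delta L^2/k^3$ is NP-hard to achieve whenever it is at least 1, provided $k\ge n^{\Omega(1)}$ and $L\le ck$. For $\delta\geq 1/2$, this matches the algorithm in all three parameters.

3. **Large budgets (Theorem 4.1).** For $\delta\ge1/2$ and $k^3\ge C_\epsilon nL^2$, a $(1-1/e-\epsilon)$-approximation is obtained by reserving a small part of the budget and spending the rest on MaxExpInf.

For example, with $k=\sqrt n$ a constant factor is achievable for all failure probabilities between $1/2$ and $\exp(-n^{1/4})$. With $k=n^{1/4}$ and $\delta=0.7$, the best ratio is $\Theta(n^{1/4})$ unless NP = RP.

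The main idea is to treat a reverse sample as a ranked ballot and to choose some of the seeds by an election. With $k$ elected seeds, a reverse search that stops at the first seed reads each edge with probability $O(1/k)$. This forces a sharp threshold. An influence level that is reached with constant probability after the edges are weakened by $\Theta(L/k)$ is reached, up to a constant factor, with probability $1-e^{-L}$ in the original network. We then show that the weakening costs a factor $O(1+nL^2/k^3)$.

### 1.1 Related Work

The closest work is [12]. Zhang et al. [19] minimize the number of seeds subject to a probabilistic guarantee, with an additive error that depends on the concentration of $I(S)$. They also show that approximating $M_\delta(I(S))$ for a given $S$ within $n^{1/2-\epsilon}$ is #P-hard. Simpson et al. [16] prove strong inapproximability results for tail objectives on general instances. For conditional value at risk, Maehara [13] proves hardness for general stochastic submodular functions, and Ohsaka and Yoshida [15] optimize portfolios of seed sets. We know of no earlier nontrivial guarantee for MaxProbInf on general networks that keeps both $k$ and $\delta$ exact.

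Our tools have several sources. Reverse sampling is due to Borgs et al. [3]. Samples with many roots appear in [17], and stopping a sample at preselected seeds, to save time, appears in [8]. The election uses the stable lotteries of Cheng et al. [4] and the rounding of Jiang, Munagala and Wang [10].

The decision tree inequality is due to O'Donnell, Saks, Schramm and Servedio [14]. It was applied to percolation by Duminil-Copin, Raoufi and Tassion [7], and Hutchcroft [9] combined it with the random marks ("ghost field") used in [1]. Our ranking is the invasion order of [18]. The relative entropy argument follows Dewan and Muirhead [6]. The exponent $1/3$ has the same origin as in the lower bound of Benjamini, Schramm and Wilson [2] on the probability that an input bit of a monotone function is read.

## 2 Preliminaries

### 2.1 Model and Problem Definition

We are given a directed graph $G=(V,E)$ with $n$ nodes. Each edge $e$ is *live* independently with probability $p_e$, and $I(S)$ counts the nodes reachable from $S$ by live edges, including $S$ itself. In an undirected network, a live edge can be used in both directions. Replacing it by two independent directed edges preserves the distribution of each $I(S)$.

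Given $1\le k\le n$ and $\delta\in(0,1)$, let
$$\mathrm{OPT}_\delta=\max_{|S|\le k}M_\delta(I(S)).$$
An algorithm has *ratio* $\alpha$ if, with high probability, it returns $S$ with $|S|\le k$ and $M_\delta(I(S))\ge \mathrm{OPT}_\delta/\alpha$. The distributions we use can be sampled in polynomial time with exponentially small error, which we ignore.

### 2.2 Comparison with MaxExpInf

Let $\mu=\max_{|S|\le k}E[I(S)]$, so that $k\le\mu\le n$. Markov's inequality gives
$$\mathrm{OPT}_\delta\le\mu/\delta.\tag{2.1}$$
The function $E[I(S)]$ is monotone and submodular [11]. Hence the best expected influence of $j$ seeds is at least $(j/k)\mu$ for $j\le k$, and at most $(j/k)\mu$ for $j\ge k$.

### 2.3 Hardness

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $k=k(n)$ and $\delta=\delta(n)\in(0,1)$ be computable in time polynomial in $n$. Suppose that, for some $\gamma>0$ and all large $n$,*
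$$k\ge n^\gamma,\qquad L\le ck,\qquad c\,n\delta L^2/k^3\ge1.$$
*Then, unless NP = RP, no randomized polynomial-time algorithm has ratio $c\,n\delta L^2/k^3$ on undirected networks with $n$ nodes and these parameters.*

*Proof.* See Appendix A. ∎

## 3 An Approximation Algorithm for MaxProbInf

### 3.1 Damping and ranked reverse samples

Let
$$p_e(t)=\frac{p_e}{p_e+(1-p_e)e^t},\qquad\text{so that}\qquad p_e'(t)=-p_e(t)(1-p_e(t)).$$
Give each edge an independent *strength* $s_e\in[-\infty,\infty]$ with $\Pr[s_e\ge t]=p_e(t)$. Call $e$ *live at level $t$* if $s_e\ge t$. Level 0 is the given network. We write $\Pr_t$, $E_t$ and $\mu_t$ for the quantities at level $t$, and define
$$Z_t(S,\theta)=E_t[e^{-\theta I(S)}],\qquad f_t=-\ln Z_t,\qquad h_t=1-Z_t\le f_t.$$

The function $f_t(S,\theta)$ is nondecreasing in $S$ and $\theta$, and nonincreasing in $t$. It is concave in $\theta$, with value 0 and slope $E_t[I(S)]$ at $\theta=0$.

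Let $X_\theta$ contain each node independently with probability $1-e^{-\theta}$. Then $h_t(S,\theta)$ is the probability that $S$ reaches $X_\theta$ at level $t$.

For $X\subseteq V$, the *ranked list* $\Lambda(X,t)$ starts with the nodes of $X$ in a fixed order. While some edge that is live at level $t$ leads from an unlisted node to a listed node, we append the tail of the strongest such edge, breaking ties by a fixed order. The list consists of the nodes that reach $X$ at level $t$. For $t\ge t_0$, it is a prefix of $\Lambda(X,t_0)$.

A node $v$ *precedes* a set $T$ in a list if $v$ is in the list and neither $v$ nor any earlier entry is in $T$. For a random list, the *exposure* of $T$ is $\max_v\Pr[v\text{ precedes }T]$.

The next lemma adds a greedy step to the argument of [4, 10].

**Lemma 3.1.** *For every random list $\Lambda$ of distinct nodes and every real $\kappa\ge3$, there is a set $T$ with $|T|\le\kappa$ and exposure at most $60\Pr[\Lambda\text{ meets }T]/\kappa$. Given a sampler for $\Lambda$, a set satisfying this bound up to an additive $1/n$ can be found in polynomial time with high probability.*

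*Proof.* Let $r$ be the power of two with $3r\le\kappa<6r$. Choose $T_1$ by $r$ greedy steps for the probability of meeting $\Lambda$, and let $\beta=\Pr[\Lambda\text{ meets }T_1]$. Greedy gains are nonincreasing, so
$$\Pr[v\in\Lambda,\ \Lambda\text{ misses }T_1]\le\beta/r\quad\text{for every }v.$$
It remains to handle the lists that meet $T_1$, whose total weight is $\beta$.

Draw $r+1$ nodes independently from any one distribution. In a given list, at most one draw precedes the set of the other draws. So the first draw does so with probability at most $1/(r+1)$. By the minimax theorem, there is a random set $R$ of at most $r$ nodes such that, for each $v$, the lists in which $v$ precedes $R$ have expected weight at most $\beta/r$.

For each list, let $\mathrm{pos}(R)$ be the position of its first entry in $R$, or $\infty$ if there is none. Let $z$ be the least value with $\Pr_R[\mathrm{pos}(R)\le z]\ge3/4$. Say that a set *serves* the list if its position is at most $z$. Some outcome $R_0$ of $R$ serves at least $3/4$ of the weight.

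If $v$ precedes $R_0$ in a served list, then $v$ occurs before position $z$. It therefore precedes $R$ in that list with probability at least $1/4$. Hence such lists have weight at most $4\beta/r$.

Repeat on the unserved lists with sizes $r/2,r/4,\dots,1$. Let $T$ be the union of $T_1$ and the sets chosen, so $|T|\le3r$. The weight left unserved at the end is at most $\beta/r$. The exposure of $T$ is therefore at most
$$\frac\beta r+\sum_{i\ge0}\frac{4\beta4^{-i}}{r2^{-i}}+\frac\beta r=\frac{10\beta}r\le\frac{60\beta}\kappa.$$

For the algorithm, sample polynomially many lists, so that all $(n+1)2^n$ probabilities of meeting or preceding a set are accurate to $1/(21n)$. Run the construction on the sample. Multiplicative weights computes each distribution of $R$ in polynomial time: the independent draws above supply the responses, and the slack between $1/(r+1)$ and $1/r$ absorbs the error. Sampling adds at most $(1+60/\kappa)/(21n)\le1/n$ to the bound. ∎

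We use the following inequality [14, Section 3.3, (6)]. Let $g$ and $F$ be real functions of finitely many independent bits, with $|g|\le1$. Suppose a randomized decision tree computes $g$ and reads bit $e$ with probability $d_e$. Then
$$|\mathrm{Cov}(g,F)|\le\sum_e d_e\,E|F-F^{(e)}|,\tag{3.1}$$
where $F^{(e)}$ is the value of $F$ after bit $e$ is resampled.

**Lemma 3.2.** *Let $X$ be a random set of nodes, independent of the edges. Suppose $T$ has exposure at most $\rho$ for $\Lambda(X,t_0)$. Let $S\supseteq T$, and let $g$ indicate that $S$ does not reach $X$. For every $t\ge t_0$ and $\eta>0$,*
$$\mathrm{Cov}_t\big(g,e^{-\eta I(S)}\big)\le2\rho\,\partial_tZ_t(S,\eta).$$

*Proof.* Fix $X$, and let the bits indicate which edges are live at level $t$. The decision tree builds $\Lambda(X,t)$. When it lists a node of $T$, it stops with $g=0$. When it lists any other node, it reads all edges into that node. For each live edge read, it draws the strength itself, conditioned on being at least $t$. If the list ends, $g$ is determined.

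An edge into $v$ is read only if $v$ precedes $T$ in $\Lambda(X,t)$, which is a prefix of $\Lambda(X,t_0)$. Averaged over $X$, this has probability at most $\rho$.

The function $F=e^{-\eta I(S)}$ is nonincreasing in each bit, so
$$\sum_eE_t|F-F^{(e)}|=2\sum_ep_e(t)(1-p_e(t))\,E_t[F_{e\text{ dead}}-F_{e\text{ live}}]=2\,\partial_tZ_t(S,\eta).$$
Since $F$ does not depend on $X$, averaging (3.1) over $X$ proves the lemma. ∎

For $X=X_\theta$, the mean of $g$ given the edges is $e^{-\theta I(S)}$. Dividing by $Z_t(S,\eta)$ turns Lemma 3.2 into
$$\frac{Z_t(S,\theta+\eta)}{Z_t(S,\eta)}-Z_t(S,\theta)\le-2\rho\,\partial_tf_t(S,\eta).\tag{3.2}$$

### 3.2 Amplifying the probability

**Lemma 3.3.** *Let $\theta,\tau,\rho,\beta>0$. Suppose $T$ has exposure at most $\rho$ for $\Lambda(X_\theta,0)$. If $S\supseteq T$ and $h_\tau(S,\theta)\ge\beta$, then*
$$\Pr\nolimits_0\Big[I(S)<\frac\beta{4\theta}\Big]\le\exp\Big(-\frac{\beta\tau}{8\rho}\Big).$$

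*Proof.* Put $\eta=\theta\tau/(2\rho)$. We claim that
$$f_0(S,\eta)\ge\frac{\beta\eta}{2\theta}=\frac{\beta\tau}{4\rho}.$$
Suppose not. Then $f_t(S,\eta)<\beta\eta/(2\theta)$ for all $t\in[0,\tau]$. Concavity gives $f_t(S,\theta+\eta)\le(1+\theta/\eta)f_t(S,\eta)$, so
$$\frac{Z_t(S,\theta+\eta)}{Z_t(S,\eta)}\ge e^{-\theta f_t(S,\eta)/\eta}\ge1-\frac\beta2.$$
Also, $Z_t(S,\theta)\le Z_\tau(S,\theta)\le1-\beta$. By (3.2), $-\partial_tf_t(S,\eta)\ge\beta/(4\rho)$ throughout $[0,\tau]$. Integrating gives $f_0(S,\eta)\ge\beta\tau/(4\rho)$, a contradiction.

The lemma follows from Markov's inequality $\Pr_0[I(S)<a]\le e^{\eta a-f_0(S,\eta)}$ with $a=\beta/(4\theta)$. ∎

### 3.3 Comparing with the expected influence

To use Lemma 3.3, we need a small $\theta$ at which some seed set has $h_\tau=\Omega(1)$. We first show that, if there is no such set at a given $\theta$, a little more damping makes the optimal expectation $O(1/\theta)$.

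**Lemma 3.4.** *There is an absolute constant $B\ge6$ such that the following holds. If $h_\tau(S,\theta)\le1/2$ for all $|S|\le2k$, then $\mu_{\tau+B/k}\le2/\theta$.*

*Proof.* For $j\ge0$, define
$$\theta_j=2^{-j}\theta,\qquad \kappa_j=\frac{2^{-j/2}k}4,\qquad \rho_j=\frac{480\cdot2^{-j/2}}k,\qquad F_j=2^{-j}\prod_{i=1}^j(1+e^{-i}).$$
Then $\sum_j\kappa_j<k$ and $F_j\le\min\{1,2^{1-j}\}$. Let $t_0=\tau$ and $t_{j+1}=t_j+e(j+1)\rho_j$. These levels increase to $\tau+B/k$, where $B=480e\sum_{j\ge0}(j+1)2^{-j/2}$.

We construct sets $T_j$ with $|T_j|\le\kappa_j$ such that
$$f_{t_j}(S,\theta_j)\le F_j\quad\text{whenever }|S|\le2k\text{ and }S\supseteq T_0\cup\dots\cup T_{j-1}.\tag{3.3}$$
For $j=0$, this follows from the hypothesis, since $\ln2\le1$.

Assume (3.3) for $j$. By monotonicity, every set of at most $k$ nodes meets $\Lambda(X_{\theta_{j+1}},t_j)$ with probability at most $2^{1-j}$. Lemma 3.1 gives a set $T_j$ whose exposure for this list is at most $60\cdot2^{1-j}/\kappa_j=\rho_j$. If $\kappa_j<3$, the empty set already satisfies this bound.

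Let $|S|\le2k$ and $S\supseteq T_0\cup\dots\cup T_j$. For $t\ge t_j$, put $\varphi(t)=f_t(S,\theta_{j+1})$. We have $\varphi(t)\le f_t(S,\theta_j)\le F_j\le1$. Apply (3.2) with both parameters equal to $\theta_{j+1}$. As long as $\varphi\ge F_j/2$, it gives
$$-2\rho_j\varphi'\ge e^{\varphi-F_j}-e^{-\varphi}=e^{-\varphi}\big(e^{2\varphi-F_j}-1\big)\ge\frac{2\varphi-F_j}e.$$
Thus $\varphi-F_j/2$ decays at exponential rate at least $1/(e\rho_j)$ while it is positive. It is nonincreasing and starts at no more than $F_j/2$. Therefore
$$\varphi(t_{j+1})\le\frac{F_j}2\big(1+e^{-(j+1)}\big)=F_{j+1},$$
which completes the induction.

For every $|S|\le k$, (3.3) and monotonicity give $f_{\tau+B/k}(S,\theta_j)/\theta_j\le2/\theta$. As $j\to\infty$, the left side tends to $E_{\tau+B/k}[I(S)]$. ∎

Next we bound the expected influence lost by damping. For this we use a second list. The *search list* at level $t$ starts with a uniformly random node $w$. It repeatedly examines the first unexamined edge from an unlisted node to a listed node, and appends the tail if the edge is live.

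**Lemma 3.5.** *Let $0\le t\le1$, and suppose $T$ has exposure at most $\rho$ for the search list at level $t$. For every $S\supseteq T$,*
$$\sqrt{E_0[I(S)]}\le\sqrt{E_t[I(S)]}+\sqrt{2t^2n^2\rho}.\tag{3.4}$$
*Consequently, if $k\ge3$, then $\mu\le(4+240t^2n/k)\,\mu_t$.*

*Proof.* Fix $w$, and stop the search when it lists a node of $T$. Its transcript determines whether $S$ reaches $w$. Let $N_w$ be the number of live edges examined. This is at most the number of nodes that precede $T$, so
$$\sum_wE_t[N_w]\le n^2\rho.$$

The relative entropy of the state of edge $e$ at level $t$, with respect to level 0, is
$$\int_0^ts\,p_e(s)(1-p_e(s))\,ds\le\frac{t^2}2p_e(0)\le2t^2p_e(t),$$
because $p_e(0)\le e^tp_e(t)$. By the chain rule, the relative entropy of the transcript is at most
$$2t^2\sum_e\Pr\nolimits_t[e\text{ is examined}]\,p_e(t)=2t^2E_t[N_w].$$

Let $a_w$ and $b_w$ be the probabilities that $S$ reaches $w$ at levels $0$ and $t$. Relative entropy does not increase under processing, and it is at least the sum of the squared differences of the square roots of the probabilities. Hence $(\sqrt{a_w}-\sqrt{b_w})^2\le2t^2E_t[N_w]$. The triangle inequality in $\mathbb R^V$ gives (3.4).

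For the consequence, Lemma 3.1 with $\kappa=k$ gives $T$ with exposure at most $60\mu_t/(nk)$. Let $S$ be the union of $T$ and an optimal MaxExpInf solution at level 0. Then $E_t[I(S)]\le2\mu_t$. Square (3.4) and use $(a+b)^2\le2a^2+2b^2$. ∎

### 3.4 The algorithm

**Algorithm 1** DampAndElect$(G,k,\delta)$

1. Set $\tau=24400L/k$. If $\tau+B/k>1$, return any $k$ nodes.
2. For $\theta=1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$:
   - sample $\Theta(n)$ lists $\Lambda(X_\theta,\tau)$;
   - choose $\lfloor k/2\rfloor$ nodes $S_\theta$ by greedy maximum coverage;
   - accept $\theta$ if $S_\theta$ meets at least $1/20$ of the lists.
3. Let $\theta$ be the smallest accepted value.
4. Compute $T$ by Lemma 3.1 for $\Lambda(X_\theta,0)$, with $\kappa=k/2$.
5. Return $S_\theta\cup T$.

**Theorem 3.1.** *Let $1/2\le\delta<1$. Algorithm 1 runs in time polynomial in the input length. With high probability, it returns $S$ with $|S|\le k$ and*
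$$M_\delta(I(S))\ge\frac{\mu}{C(1+nL^2/k^3)}\ge\frac{\mathrm{OPT}_\delta}{2C(1+nL^2/k^3)},$$
*where $C$ is an absolute constant.*

*Proof.* Put $t=\tau+B/k$. Since $L\ge\ln2$, we have $t=O(L/k)$. If $t>1$, then $nL^2/k^3=\Omega(n/k)$, and any $k$ nodes have influence at least $k\ge\mu k/n$. So assume $t\le1$, which implies $k\ge6$.

By Hoeffding's inequality and a union bound, with high probability Step 2 estimates $h_\tau(S,\theta)$ to within $1/200$ for all sets $S$ and all $\theta$ tried.

Since $k\le\mu_t\le n$, some value $\theta^*$ tried lies in $(2/\mu_t,4/\mu_t]$. By Lemma 3.4, some set of at most $2k$ nodes has $h_\tau(\cdot,\theta^*)>1/2$. Split it into five parts of size at most $\lfloor k/2\rfloor$. By the union bound, one part has $h_\tau(\cdot,\theta^*)>1/10$. Greedy therefore covers a fraction at least
$$(1-1/e)\Big(\frac1{10}-\frac1{200}\Big)>\frac1{20}$$
of the sample, so $\theta^*$ is accepted.

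The chosen value thus satisfies $\theta\le4/\mu_t$ and $h_\tau(S_\theta,\theta)\ge1/25$. The set $T$ has exposure at most $120/k+1/n\le122/k$. Lemma 3.3, with $\beta=1/25$ and $\rho=122/k$, gives
$$\Pr\nolimits_0\big[I(S)<1/(100\theta)\big]\le e^{-L}=1-\delta.$$
Hence $M_\delta(I(S))\ge\mu_t/400$. Lemma 3.5 gives the first inequality of the theorem, and (2.1) gives the second. ∎

For $\delta<1/2$, running the algorithm with probability $1/2$ gives ratio $O((1+n/k^3)/\delta)$, by (2.1). Together with Theorem 2.1, this shows that the optimal ratio is $\Theta(1+n/k^3)$ for every fixed $\delta\in(0,1)$ and $k\ge n^{\Omega(1)}$, unless NP = RP.

## 4 A $(1-1/e-\epsilon)$-Approximation for Large Budgets

For large budgets, one small elected set protects every solution containing it from falling much below its mean.

**Lemma 4.1.** *For every $\epsilon\in(0,1/2]$ there is $C'_\epsilon$ such that the following holds. If $\ell\ge1/2$ and $k^3\ge C'_\epsilon n\ell^2$, we can find in polynomial time, with high probability, a set $T$ with $|T|\le2\epsilon k$ such that*
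$$\Pr\big[I(S)<E[I(S)]-5\epsilon\mu\big]\le e^{-\ell}\quad\text{for all }S\supseteq T\text{ with }|S|\le2k.$$

*Proof.* Let $\kappa=\epsilon k$ and $\tau=244\ell/(\epsilon^3k)$. Since $k\le n$, a large enough $C'_\epsilon$ ensures that
$$\kappa\ge3,\qquad\tau\le1,\qquad122\tau^2n/\kappa\le\epsilon^2.$$

Apply Lemma 3.1 with size $\kappa$ to two lists: $\Lambda(\{w\},0)$ for a uniformly random $w$, and the search list at level $\tau$. Any $k$ nodes meet either list with probability at most $\mu/n$. As $\mu\ge\kappa$, each resulting set has exposure at most $\rho=61\mu/(n\kappa)$ for its list. Let $T$ be their union.

Fix $S$, and put $m=E_\tau[I(S)]$. We have $m\le E_0[I(S)]\le2\mu$. By (3.4), the square roots of these two expectations differ by at most $\epsilon\sqrt\mu$. So
$$m\ge E_0[I(S)]-3\epsilon\mu.\tag{4.1}$$

Now apply Lemma 3.2 with $X=\{w\}$. The mean of $g$ given the edges is $1-I(S)/n$. The covariance therefore equals
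$$\frac{Z_t(S,\eta)}n\big(E_t[I(S)]-\partial_\eta f_t(S,\eta)\big).$$
Concavity gives $\partial_\eta f_t\le f_t/\eta$. Hence, for $t\in[0,\tau]$,
$$m-f_0(S,\eta)/\eta\le-2n\rho\,\partial_tf_t(S,\eta).$$

Take $\eta=\ell/(\epsilon\mu)$. If $f_0(S,\eta)<\eta(m-\epsilon\mu)$, integration gives
$$f_0(S,\eta)\ge\frac{\epsilon\mu\tau}{2n\rho}=\frac{2\ell}\epsilon=2\eta\mu\ge\eta m,$$
a contradiction. Thus $f_0(S,\eta)\ge\eta(m-\epsilon\mu)$, and Markov's inequality gives $\Pr[I(S)<m-2\epsilon\mu]\le e^{-\ell}$. Combine this with (4.1). ∎

**Theorem 4.1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds. If $1/2\le\delta<1$ and $k^3\ge C_\epsilon nL^2$, we can find in polynomial time, with high probability, a set $S$ with $|S|\le k$ and $M_\delta(I(S))\ge(1-1/e-\epsilon)\mathrm{OPT}_\delta$.*

*Proof.* Assume $\epsilon<1/20$. Take $T$ from Lemma 4.1 with $\ell=\max\{L,\ln(1/\epsilon)\}$, which is $O_\epsilon(L)$. Add a $(1-1/e-\epsilon)$-approximate MaxExpInf solution with $k-|T|$ seeds [11]. By Section 2.2, the union $S$ has $E[I(S)]\ge(1-1/e-3\epsilon)\mu$. Lemma 4.1 then gives
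$$M_\delta(I(S))\ge(1-1/e-8\epsilon)\mu.$$

It remains to sharpen (2.1). Let $S'$ be the union of $T$ and an optimal MaxProbInf solution, and put $b=E[I(S')]-5\epsilon\mu$. We know that:

- $E[I(S')]\le(1+2\epsilon)\mu$, by Section 2.2;
- $\Pr[I(S')<b]\le\epsilon$, by Lemma 4.1;
- $\Pr[I(S')\ge\mathrm{OPT}_\delta]\ge1/2$.

Therefore
$$5\epsilon\mu=E[(I(S')-b)_+]-E[(b-I(S'))_+]\ge\tfrac12(\mathrm{OPT}_\delta-b)-2\epsilon\mu.$$
So $\mathrm{OPT}_\delta\le(1+11\epsilon)\mu$. Rescaling $\epsilon$ finishes the proof. ∎

## 5 Conclusion

For $\delta\ge1/2$, and in the range of Theorem 2.1, the quantity $nL^2/k^3$ determines how well MaxProbInf can be approximated without relaxing the budget or the probability. When it is bounded, neither relaxation is needed for a constant factor. Our constants are large, and we have not evaluated the algorithm empirically. We have also not determined the dependence on $\delta$ as $\delta\to0$. Theorem 2.1 suggests that the answer there may be $\Theta(1+n\delta^3/k^3)$.

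## A Proof of Theorem 2.1

There is a constant $\xi\in(0,1)$ for which it is NP-hard to find an independent set of at least $1-\xi$ times the maximum size in a 3-regular graph [5]. We attach such a graph to a slightly supercritical clique. The clique turns a small difference in the number of initially reached nodes into a large difference in the quantile.

**Constants.** Let $q=\xi/30$ and
$$a_0=1+\frac{(3-\xi)q}{1-2q},\qquad a_1=1+3q(1-q)^2.$$
Since $3(1-q)^2(1-2q)\ge3-12q>3-\xi$, we have $1<a_0<a_1<2$. Fix $\sigma\in(0,1)$ with $(1+2\sigma)a_0\le(1-\sigma)a_1$. Let $D=64/\sigma$ and $c=\min\{q/3,\ \sigma/(128D)\}$.

Write $K=n\delta L^2/k^3$. The hypotheses give $K\ge1/c$ and $n\ge k/c^3\ge16k$.

**Construction.** Given a 3-regular graph $H_0$, choose a large $n$, polynomial in $|H_0|$, with $k\ge2|H_0|/\xi$. By trying all values, we may assume that we know the independence number $k_0\ge|H_0|/4$. Let $H$ consist of $\lceil k/k_0\rceil$ disjoint copies of $H_0$. It has at most $8k$ nodes and an independent set of size $k$. Give its edges probability $q$.

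Add $N=n-|H|\ge n/2$ *core* nodes. Join each core node to every other node by an edge of probability
$$p=\frac{1-e^{-x/N}}{1-e^{-x}},\qquad\text{where}\quad y=\frac L{a_1k},\quad(1+\sigma)y\le x\le(1+2\sigma)y.$$
Then $x\le q$ and $p\le2/N$.

Put $\psi(z)=z/(1-e^{-z})$, with $\psi(0)=1$. Then $Np=\psi(x)/\psi(x/N)$, and $(\ln\psi)'\in[0.4,0.5]$ on $(0,1]$. Since $K\ge1$, the value $y$ is at least inverse polynomial in $n$. So the permitted values of $p$ form an interval of inverse polynomial length, and we can choose a rational $p$ in it with $O(\log n)$ bits.

**An independent set has a large quantile.** Let $S$ be an independent set of $k$ nodes in $H$. Let $u$ count $S$ and the nodes of $H$ joined to $S$ by a live edge. A node with $d\le3$ neighbors in $S$ is counted with probability at least $dq(1-q)$. These events are independent, and the values $d$ sum to $3k$. Using $1-e^{-y}\ge(1-q)y$, we get
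$$E[e^{-yu}]\le\exp\big(-yk-3kq(1-q)(1-e^{-y})\big)\le e^{-ya_1k}=e^{-L}.$$

Explore the core from these $u$ nodes. At each step, take a reached but unexplored node and reveal its edges to unreached core nodes. Stop when no unexplored node remains, or when at least $m=\sigma xN/20$ core nodes have been reached.

Since $x-y\ge\sigma x/2$, for large $N$ we have
$$\ln\frac{(N-m)p}{\psi(y)}\ge-\frac{\sigma x}{10}+0.4(x-y)-\frac x{2N}\ge0.$$
So the number $Y$ of nodes found in a step satisfies, conditionally on the past,
$$E[e^{-yY}]\le\exp\big(-(N-m)p(1-e^{-y})\big)\le e^{-y}.$$
If $A$ is the number of reached but unexplored nodes, $e^{-yA}$ is therefore a supermartingale. By optional stopping, the exploration dies before reaching $m$ core nodes with probability at most $E[e^{-yu}]\le e^{-L}$. Hence
$$\mathrm{OPT}_\delta\ge m\ge\frac{\sigma nL}{80k}.\tag{A.1}$$

**A set with a small boundary has a small quantile.** Let $|S|\le k$, and suppose fewer than $(3-\xi)k$ edges of $H$ have exactly one endpoint in $S$. We show that
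$$M_\delta(I(S))\le P:=\frac{Dk^2}{\delta L}.\tag{A.2}$$

First reveal the edges of $H$. Let $U$ consist of $S$ and the nodes it reaches through these edges, and put $u=|U|$. Every node of $U\setminus S$ ends a live simple path in $H$ whose first edge leaves $S$. Each such edge starts at most $2^{j-1}$ paths of length $j$, so
$$E[u]\le k+(3-\xi)k\sum_{j\ge1}2^{j-1}q^j=a_0k.$$

Next explore the core from $U$, as above, until no unexplored node remains. The number of nodes reached, including $U$, is stochastically dominated by the total size of a branching process with $u$ ancestors and $\mathrm{Bin}(N,p)$ offspring.

By the choice of $p$, the offspring generating function fixes $e^{-x}$. So the process dies out with probability $e^{-xu}$. Conditioned on extinction, it is a branching process whose mean offspring is the derivative at this fixed point:
$$\frac{N(e^{x/N}-1)}{e^x-1}\le\frac{1+x/N}{1+x/2}\le1-\frac x4.$$
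Its conditional expected total size is thus at most $4u/x$. By Markov's inequality, the exploration reaches at most $P$ nodes with probability at least
$$E\Big[e^{-xu}\Big(1-\frac{4u}{xP}\Big)\Big]\ge e^{-xa_0k}\Big(1-\frac{4a_0k}{xP}\Big)\ge e^{-(1-\sigma)L}\Big(1-\frac{\sigma\delta}4\Big).$$
The first inequality uses $E[ue^{-xu}]\le E[u]E[e^{-xu}]$ and Jensen's inequality. The second uses $xa_0k\le(1-\sigma)L$ and $4a_0k/(xP)\le16\delta/D$.

On this event, the only unrevealed edges leaving the reached set join reached core nodes to $H\setminus U$. There are at most $8kP$ of them. They are all dead with probability at least
$$(1-2/N)^{8kP}\ge e^{-64kP/n}=e^{-64DL/K}\ge e^{-\sigma L/2}.$$
Finally, $e^{-\sigma L/2}=(1-\delta)^{\sigma/2}\le1-\sigma\delta/2<1-\sigma\delta/4$. Multiplying the bounds gives $\Pr[I(S)\le P]>e^{-L}=1-\delta$, which proves (A.2).

**Completing the reduction.** By (A.1), $\mathrm{OPT}_\delta/P\ge\sigma K/(80D)>cK$. An algorithm with ratio $cK$ must therefore return a set $S$ with at least $(3-\xi)k$ boundary edges in $H$.

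Suppose $S$ contains $j\le k$ nodes of $H$, spanning $b$ edges. Then $3j-2b\ge(3-\xi)k$. Deleting one endpoint of each spanned edge leaves an independent set of size at least
$$j-b\ge\frac{(3-\xi)k-j}2\ge(1-\xi/2)k.$$
Since $k\ge2k_0/\xi$, one of the $\lceil k/k_0\rceil$ copies contains at least $(1-\xi/2)^2k_0\ge(1-\xi)k_0$ of these nodes. This approximates the maximum independent set of $H_0$ within $1-\xi$ in randomized polynomial time, which implies NP = RP. ∎
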